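# Permissibility in PriCL under Binding Precedents: Exact Satisfiability Characterizations and Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the PriCL framework of Backes, Bendun, Hoffmann and Marnau, a formula is permitted if a new case can decide it by citing precedents while the case law database stays consistent. The original complexity analysis assumes that no precedent is binding, and we show that its reduction of permissibility to satisfiability is incorrect. We give an exact characterization for every court hierarchy and every logic closed under the classical Boolean connectives. With $m$ binding cases, permissibility is a Boolean combination of $2m+2$ explicit satisfiability tests of polynomial size, once it is known which precedents are warranted. In propositional logic, $\mathcal{ALC}$, two-variable logic and first-order logic, $\lceil\log_2(2m+3)\rceil$ adaptive tests then suffice. In first-order logic both counts are optimal. We also characterize the variant in which every axiom of the new case must follow from the circumstances. For both variants and all four logics, we determine the complexity of permissibility and deducibility. In particular, propositional permissibility is $\Theta_2^p$-complete as defined and $\Sigma_2^p$-complete in the variant.

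## 1 Introduction

Privacy statutes leave many of their terms to be interpreted by courts. A tool that checks whether an action is lawful must therefore reason about earlier decisions, some of which are binding and others only persuasive. PriCL, due to Backes et al. [2], formalizes this situation. Its central task is *permissibility*: can a given court reach a given decision using only existing precedents?

Backes et al. approach this task in three steps. They identify permissibility with the existence of a supporting set of earlier assessments (their Theorem 2). They then state that it is $\Sigma_2^p$-complete for propositional logic (Theorem 6). Finally, they state that it is equivalent to the satisfiability of one polynomial-size formula in first-order logic and in an expressive description logic (Theorem 7). The last two statements assume that no precedent binds the court. Their general algorithm makes exponentially many entailment tests.

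Removing this assumption requires a new characterization. Supporting sets miss arguments by case distinction (Example 1), and no computable translation into first-order satisfiability exists, even for supporting sets (Corollary 1). Their $\Sigma_2^p$-completeness proof remains valid for the supporting-set problem.

**Our contribution.** We work with consistent databases, arbitrary court hierarchies, and logics closed under the classical Boolean connectives. Let $n$ be the number of citable subcases and $m$ the number of binding cases.

- We characterize permissibility by $2m+2$ satisfiability tests and construct a witness with at most $3n+3$ leaves (Theorem 1). We also characterize *grounded* permissibility, which adds a check on axioms found in an algorithm of [2] but not in its definitions (Theorem 2). Grounded witnesses can require $2^{\Omega(\sqrt n)}$ leaves (Theorem 3).
- We count the tests needed when the citable and binding precedents are given. In first-order logic, permissibility takes exactly $\lceil\log_2(2m+3)\rceil$ adaptive tests (Theorem 4). For $m=0$, grounded permissibility and the supporting-set problem take exactly $n+2$ (Theorem 5).
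- We classify these problems, and deducibility, in four standard logics (Theorem 6). In each of them, a polynomial-time reduction to satisfiability exists exactly when the complexity class of satisfiability is closed under complement (Corollary 1).

**Related work.** We know of no later complexity analysis of PriCL. Court hierarchies and overruling have since been studied in classifier models of precedent [11], which do not involve proof trees.

The closest logical relative is the input/output logic of Makinson and van der Torre [17, 18]. They observed that reasoning by cases, combined with passing inputs through to outputs, turns conditional norms into material implications. Condition (P2) below is an instance of this effect. Condition (G1) corresponds to their basic output operation and to the partition criterion of Ciabattoni and Rozplokhas [10, Lemma 2]. Complexity bounds and SAT encodings for propositional input/output logics appear in [21, 10, 20]. PriCL additionally requires one proof tree to be consistent with the circumstances and, separately, with each applicable binding case. Our remaining conditions capture this requirement.

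Finding a supporting set is a form of abduction, whose propositional complexity is classical [12]. Deducibility resembles argumentative consequence [5]. Our tools include the mind-change and census techniques [3, 8, 9, 15], tilings with an open initial condition [13], and the idea of monotone interpolation [16].

## 2 Ingredients

We recall Definitions 1–11 of [2] as far as needed, using the numbering of its arXiv version.

**Formulas.** Formulas are sentences of a logic closed under $\top,\bot,\neg,\wedge,\vee$ with their classical meaning. We write $\Rightarrow$ for material implication and $K$ for the world knowledge.

**Cases.** A *case* $C$ consists of a decision formula, a case description $\mathsf{CaseDesc}$, a court, and a finite proof tree whose root is the decision formula. Each inner node carries a formula and is marked AND or OR. Each leaf is a pair $\mathsf{pre}\to\mathsf{fact}$, and its formula is $\mathsf{fact}$. A leaf is an *assessment*, a *reference*, or an *axiom* $\mathsf{Ax}(\alpha)=(\alpha\to\alpha)$.

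Reading AND as $\wedge$ and OR as $\vee$, the prerequisites of the leaves combine to a formula $\mathsf{pres}_C$, and their facts combine to $\mathsf{facts}_C$. The case is *consistent* if

- $K\wedge\mathsf{CaseDesc}\models\mathsf{pres}_C$;
- $K\wedge\mathsf{CaseDesc}\wedge\mathsf{facts}_C$ is satisfiable;
- every AND node follows from the conjunction of its children, and every OR node from their disjunction.

Restricting the tree to the subtree at a node gives a *subcase*.

**Databases.** A database $\mathsf{DB}$ is a finite sequence of cases. Two relations $\textsf{must-agree}\subseteq\textsf{may-ref}$ link cases to earlier ones. As in [2, Section 3.3], they depend only on the courts involved. Each case $C$ comes with a set $U(C)$ of unwarranted leaves. These sets grow over time, and $U(\mathsf{DB})$ is their union. A subcase is *warranted* with respect to $U$ if it is consistent after the prerequisites of the leaves in $U$ are replaced by $\bot$.

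A reference $\mathsf{pre}\to\mathsf{fact}$ from $C$ to $D$ is *correct* if $\textsf{may-ref}(C,D)$ holds and $D$ has a subcase $S$ with root $\mathsf{fact}$, warranted with respect to $U(C)$, such that $K\wedge\mathsf{pre}\models\mathsf{pres}_S$.

Suppose $\textsf{must-agree}(C,D)$ holds and $D$ is warranted with respect to $U(C)$. Then $C$ *conflicts* with $D$ if $K\wedge\mathsf{pres}_C\wedge\mathsf{pres}_D$ is satisfiable and $K\wedge\mathsf{facts}_C\wedge\mathsf{facts}_D$ is not.

The database is *consistent* if its cases are consistent, its references are correct, it has no conflicts, and each $U(C)$ contains all references to subcases that are unwarranted with respect to $U(C)$.

**Permissibility.** An *instance* consists of $K$, a consistent database, a formula $f$, a case description, and a court. Put $\Gamma=K\wedge\mathsf{CaseDesc}$. A *witness* is a case $C$ with decision $f$, this description and court, and no assessments, such that appending $C$ with $U(C)=U(\mathsf{DB})$ keeps the database consistent. The formula $f$ is *permitted* if it has a witness. It is *deducible* if $f$ is permitted and $\neg f$ is not.

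Algorithm 2 of [2] also checks that $\Gamma\models\alpha$ for every leaf $\mathsf{Ax}(\alpha)$. Below an OR node, this does not follow from consistency. We call trees that pass this check *grounded*. Allowing only grounded witnesses defines *grounded permissibility* and *grounded deducibility*.

**The logics.** The complexity results concern the following logics. In each, satisfiability is complete for the class $\mathcal C$ under polynomial-time reductions.

| Logic | $\mathcal C$ |
|---|---|
| propositional logic | NP |
| $\mathcal{ALC}$, with Boolean combinations of axioms [1] | ExpTime |
| two-variable logic $\mathrm{FO}^2$ with equality [14] | NExpTime |
| first-order logic FO [6] | $\Pi_1^0$ (the co-r.e. sets) |

## 3 Characterizing Permissibility

Full proofs of all results are in Appendix A.

### 3.1 Citable and Binding Precedents

A subcase is *citable* if it is warranted with respect to $U(\mathsf{DB})$ and belongs to a case that the court may reference. List the citable subcases as $(p_i,q_i)$, $i\in[n]$, where $p_i$ is the prerequisite formula and $q_i$ the root.

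A case is *binding* if it is warranted with respect to $U(\mathsf{DB})$ and the court must agree with it. List the binding cases as $(r_j,s_j)$, $j\in[m]$, giving their $\mathsf{pres}$ and $\mathsf{facts}$. The two lists have size at most quadratic in that of the database.

For $A\subseteq[n]$, let $p_A=\bigwedge_{i\in A}p_i$ and $q_A=\bigwedge_{i\in A}q_i$. When $K\wedge\pi\models p_i$, let $\mathsf{Ref}_i(\pi)$ be the reference $\pi\to q_i$ to subcase $i$. These are exactly the correct references available to a witness.

**Lemma 1.** *Consider an AND/OR tree with leaves $\mathsf{Ax}(\alpha)$ and $\mathsf{Ref}_i(\pi)$, with combined prerequisites $P$ and combined facts $F$. It can be labeled to form a witness for $f$, possibly after adding a root with one child, if and only if*

- (W1) $\Gamma\models P$;
- (W2) $\Gamma\wedge F$ *is satisfiable;*
- (W3) $F\models f$;
- (W4) *for each $j$, if $K\wedge P\wedge r_j$ is satisfiable, then so is $K\wedge F\wedge s_j$.*

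*Moreover, each $s_j$ entails some $q_i$.*

In this notation, the supporting sets of [2] give the following problem, which we call *support*. Is there a set $A$ of citable assessment leaves such that $\Gamma\wedge q_A\models f$ and $(P,F)=(p_A,q_A)$ satisfies (W1), (W2) and (W4)?

*Example 1.* Let $\Gamma=\top$. Take two non-binding cases consisting of the assessments $x\to z$ and $\neg x\to z$, with descriptions $x$ and $\neg x$. An OR node over references to both is a grounded witness for $z$. Neither prerequisite follows from $\Gamma$, so $z$ has no supporting set. Thus the equivalence in [2, Theorem 2] fails, with or without groundedness.

### 3.2 The Main Characterization

Let $L=\bigwedge_{i=1}^n(p_i\Rightarrow q_i)$.

**Theorem 1.** *In every instance, $f$ is permitted if and only if*

- (P1) $\Gamma\wedge f$ *is satisfiable;*
- (P2) $\Gamma\wedge L\wedge\neg f$ *is unsatisfiable;*
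- (P3) *for each $j\in[m]$, if $\Gamma\wedge r_j$ is satisfiable, then so is $K\wedge f\wedge s_j$.*

*In that event, a witness with at most $3n+3$ leaves can be computed from the instance and the list of citable subcases in polynomial time.*

No search over sets of precedents is involved. The theorem also exposes a weakness of the definition.

*Example 2.* With non-binding precedents $\top\to x$ and $\top\to\neg x$, the formula $L$ is unsatisfiable. If no case is binding, every formula consistent with $\Gamma$ is then permitted.

### 3.3 Grounded Witnesses

Groundedness removes this effect. Call $A\subseteq[n]$ *sufficient* if $\Gamma\wedge q_A\models f$.

**Theorem 2.** *In every instance, $f$ has a grounded witness if and only if*

- (G1) *every $A$ for which $\Gamma\wedge\bigwedge_{i\notin A}\neg p_i$ is satisfiable is sufficient;*
- (G2) $\Gamma\wedge q_A$ *is satisfiable for some sufficient $A$;*
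- (G3) *for each $j$ with $\Gamma\wedge r_j$ satisfiable, $K\wedge f\wedge s_j\wedge q_{A_j}$ is satisfiable for some sufficient $A_j$.*

The sets in (G2) and (G3) are chosen independently and have short descriptions. The witness itself may still have to be large.

**Theorem 3.** *For infinitely many $n$, there is a propositional instance of size polynomial in $n$, with $n$ citable subcases and no binding case, in which $f$ has a grounded witness and every grounded witness has $2^{\Omega(\sqrt n)}$ leaves.*

## 4 Reasoning Tasks

Backes et al. ask whether exponentially many entailment tests are unavoidable. A *test* here is a call to a satisfiability oracle for the underlying logic. In this section the lists of Section 3.1 are part of the input. They depend only on $K$, the database and the court, so they can be reused across queries.

**Permissibility.** For even $k$, let $\mathcal C(k)$ be level $k$ of the difference hierarchy over $\mathcal C$. It consists of the languages
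$$(X_1\setminus X_2)\cup\dots\cup(X_{k-1}\setminus X_k)\qquad\text{with }X_1\supseteq\dots\supseteq X_k\text{ in }\mathcal C.$$
For NP, this is the Boolean hierarchy [9]. Each binding case adds two levels.

**Theorem 4.** *Let the lists be given, and consider any of the four logics.*

1. *For fixed $m\ge0$, permissibility with $m$ binding cases is $\mathcal C(2m+2)$-complete.*
2. *Permissibility is decidable in polynomial time with $2m+2$ nonadaptive tests, and also with $\lceil\log_2(2m+3)\rceil$ adaptive tests.*
3. *In FO, neither worst-case count can be lowered for any $m$, regardless of running time.*

*Proof sketch.* The tests of Theorem 1 can encode $2m+2$ unrelated satisfiability questions. For the adaptive bound, binary search finds how often the answer can alternate as satisfiable sentences are revealed.

**Grounded permissibility and support.** These problems involve exponentially many sets $A$. In expressive logics, a short sentence can ask about all of them together.

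**Theorem 5.** *Let the lists be given.*

1. *In $\mathrm{FO}^2$ and FO, grounded permissibility and support are decidable in polynomial time with $n+2+\lceil\log_2(m+1)\rceil$ adaptive tests.*
2. *In FO, for $m=0$ and every $n$, both problems require $n+2$ adaptive tests, or at least $2^{n+1}$ nonadaptive tests, in the worst case and regardless of running time.*

For supporting sets in FO, exponentially many tests are therefore needed if they are nonadaptive, while linearly many adaptive tests suffice.

## 5 Logic Selection

From now on the input is only the instance, so the warranted subcases must also be determined. Let $\mathrm P^{\mathcal C}_\parallel$ denote polynomial time with nonadaptive queries to $\mathcal C$.

**Theorem 6.** *In each of the four logics, with arbitrary court hierarchies and unwarranted leaves, the following hold under polynomial-time many-one reductions.*

1. *Permissibility and deducibility are $\mathrm P^{\mathcal C}_\parallel$-complete.*
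2. *Grounded permissibility and support are $\mathrm{NP}^{\mathcal C}$-complete.*
3. *Grounded deducibility is complete for the differences of two $\mathrm{NP}^{\mathcal C}$ languages.*

*Hardness in 2 and 3 needs no binding cases. Explicitly, the classes are:*

| | propositional | $\mathcal{ALC}$ | $\mathrm{FO}^2$ | FO |
|---|---|---|---|---|
| permissibility, deducibility | $\Theta_2^p$ | ExpTime | $\mathrm P_\parallel^{\mathrm{NExpTime}}$ | $\mathrm P_\parallel^{\Pi_1^0}$ |
| grounded permissibility, support | $\Sigma_2^p$ | ExpTime | $\mathrm P^{\mathrm{NExpTime}}$ | $\mathrm P^{\Pi_1^0}$ |
| grounded deducibility | $\mathrm D_2^p$ | ExpTime | $\mathrm P^{\mathrm{NExpTime}}$ | $\mathrm P^{\Pi_1^0}$ |

Thus the $\Sigma_2^p$ classification of [2] extends to grounded proof trees and arbitrary hierarchies. For permissibility as defined there, it would imply $\Sigma_2^p=\Theta_2^p$.

**Corollary 1.** *Consider permissibility, grounded permissibility or support in one of the four logics. A polynomial-time many-one reduction to satisfiability in that logic exists if and only if $\mathcal C=\mathrm{co}\mathcal C$. In particular, one exists for $\mathcal{ALC}$. For FO there is not even a computable one, already when no case is binding.*

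The formula constructed for [2, Theorem 7] evaluates entailment conditions inside a single structure. It is satisfiable exactly when $\Gamma\wedge f$ is, so it tests only (P1).

That theorem also treats $\mathcal{ALC}$ extended by fills, one-of, role-and, role-not, product and inverse. Our results for $\mathrm{FO}^2$ hold for Boolean combinations of axioms of this logic as well (Appendix A.8).

## 6 Conclusion

Permissibility under binding precedents has an exact description by satisfiability tests, and in first-order logic we determined the optimal number of tests. The treatment of axioms below OR nodes matters. Unrestricted axioms give short witnesses, but contradictory precedents can then permit unrelated conclusions. Grounded axioms prevent this, but may force very large witnesses. We have not treated permissibility of sets of formulas, or logics without Boolean closure.

## References

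1. F. Baader, S. Ghilardi, C. Lutz. LTL over description logic axioms. *ACM Trans. Comput. Log.* 13(3), 2012.
2. M. Backes, F. Bendun, J. Hoffmann, N. Marnau. PriCL: Creating a precedent, a framework for reasoning about privacy case law. *POST*, 2015. arXiv:1501.03353.
3. R. Beigel, W. Gasarch, L. Hay. Bounded query classes and the difference hierarchy. *Arch. Math. Logic* 29, 1989.
4. R. Beigel, W. Gasarch, M. Kummer, G. Martin, T. McNicholl, F. Stephan. The complexity of $\mathrm{ODD}^A_n$. *J. Symb. Logic* 65(1), 2000.
5. S. Benferhat, D. Dubois, H. Prade. Argumentative inference in uncertain and inconsistent knowledge bases. *UAI*, 1993.
6. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
7. A. Borgida. On the relative expressiveness of description logics and predicate logics. *Artif. Intell.* 82, 1996.
8. S. Buss, L. Hay. On truth-table reducibility to SAT. *Inf. Comput.* 91(1), 1991.
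9. J. Cai et al. The Boolean hierarchy I: Structural properties. *SIAM J. Comput.* 17(6), 1988.
10. A. Ciabattoni, D. Rozplokhas. Streamlining input/output logics with sequent calculi. *KR*, 2023. arXiv:2306.09496.
11. C. Di Florio, H. Dong, A. Rotolo. When precedents clash. arXiv:2410.10567, 2024.
12. T. Eiter, G. Gottlob. The complexity of logic-based abduction. *J. ACM* 42(1), 1995.
13. T. Eiter, T. Lukasiewicz, L. Predoiu. Generalized consistent query answering under existential rules. *KR*, 2016.
14. E. Grädel, P. Kolaitis, M. Vardi. On the decision problem for two-variable first-order logic. *Bull. Symb. Logic* 3(1), 1997.
15. L. Hemachandra. The strong exponential hierarchy collapses. *J. Comput. Syst. Sci.* 39(3), 1989.
16. J. Krajíček. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. *J. Symb. Logic* 62(2), 1997.
17. D. Makinson, L. van der Torre. Input/output logics. *J. Philos. Logic* 29, 2000.
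18. D. Makinson, L. van der Torre. Constraints for input/output logics. *J. Philos. Logic* 30, 2001.
19. R. Raz, A. Wigderson. Monotone circuits for matching require linear depth. *J. ACM* 39(3), 1992.
20. A. Steen. A reduction of input/output logics to SAT. arXiv:2508.16242, 2025.
21. X. Sun, L. Robaldo. On the complexity of input/output logic. *J. Appl. Logic* 25, 2017.
22. I. Wegener. Relating monotone formula size and monotone depth of Boolean functions. *Inf. Process. Lett.* 16, 1983.

## A Postponed Proofs

### A.1 Proof of Lemma 1

In a consistent case, induction on the tree shows that the combined facts below a node entail that node's formula. A witness therefore satisfies (W3). Conditions (W1) and (W2) belong to case consistency, and (W4) says that the new case has no conflict.

Conversely, label each inner node with the combined facts below it and add a root $f$. By (W1)–(W3), the resulting case is consistent. Its references are correct, and by (W4) it has no conflict.

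It remains to check the condition on the sets $U(\cdot)$. The new case inherits the set of the last old case, so the condition still holds for old references. New references cite subcases that are warranted with respect to $U(\mathsf{DB})$. These are also warranted with respect to every smaller set, because $\mathsf{pres}$ is monotone in the prerequisites of the leaves.

Finally, a binding case is citable since $\textsf{must-agree}\subseteq\textsf{may-ref}$. Its facts $s_j$ entail its root, which is one of the $q_i$. ∎

### A.2 Proof of Theorem 1

*Necessity.* Take a tree satisfying (W1)–(W4). In any model of $K\wedge L$, the prerequisite of each leaf implies its fact. This is trivial for axioms. For $\mathsf{Ref}_i(\pi)$, it follows from $K\wedge\pi\models p_i$. The property is preserved by AND and OR, so $K\wedge L\wedge P\models F$. Together with (W1) and (W3), this gives (P2).

Conditions (W2) and (W3) give (P1). If $\Gamma\wedge r_j$ is satisfiable, then so is $K\wedge P\wedge r_j$ by (W1). Hence $K\wedge F\wedge s_j$ is satisfiable by (W4), and $K\wedge f\wedge s_j$ is satisfiable by (W3). This is (P3).

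*Sufficiency.* Take the OR of the following trees, omitting the last two if $n=0$:
$$
\begin{aligned}
T_1&=\mathsf{Ax}(\Gamma\wedge f),\\
T_2&=\mathrm{AND}\bigl(\mathsf{Ax}(f),\ \mathrm{OR}_{i\in[n]}\,\mathsf{Ref}_i(\bot)\bigr),\\
T_3&=\mathrm{AND}\bigl(\mathsf{Ax}(\Gamma),\ \mathrm{OR}_{i\in[n]}\,\mathrm{AND}(\mathsf{Ax}(\neg q_i),\mathsf{Ref}_i(p_i))\bigr).
\end{aligned}
$$
There are at most $3n+3$ leaves. Up to equivalence, the prerequisites and facts of the three trees are
$$(\Gamma\wedge f,\ \Gamma\wedge f),\qquad \Bigl(\bot,\ f\wedge\bigvee_iq_i\Bigr),\qquad(\Gamma\wedge\neg L,\ \bot).$$
Using (P2), we obtain
$$P\equiv\Gamma\wedge(f\vee\neg L)\equiv\Gamma,\qquad F\equiv f\wedge\Bigl(\Gamma\vee\bigvee_iq_i\Bigr).$$
Thus (W1) and (W3) hold, and (W2) is (P1).

If $K\wedge P\wedge r_j$ is satisfiable, then (P3) supplies a model of $K\wedge f\wedge s_j$. By Lemma 1, this model satisfies some $q_i$, and hence $F$. This proves (W4). ∎

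### A.3 Proof of Theorem 2

For a structure $M$, put $A(M)=\{i:M\models p_i\}$ and $B(M)=\{i:M\models q_i\}$. Supersets of sufficient sets are sufficient. Therefore (G1) says precisely that $A(M)$ is sufficient for every $M\models\Gamma$.

*Necessity.* Take a grounded tree satisfying (W1)–(W4). Let $h(A)$ be its Boolean value when axioms are true and a leaf $\mathsf{Ref}_i(\pi)$ is true exactly if $i\in A$. The function $h$ is monotone and has three properties.

- (a) If $M\models F$, then $h(B(M))=1$. Indeed, making all axioms true can only increase the value. For $M\models\Gamma$, the converse also holds, because all axioms are true in $M$.
- (b) If $M\models\Gamma$, then $h(A(M))=1$. Indeed, $M\models P$, and whenever the prerequisite of $\mathsf{Ref}_i(\pi)$ holds in $M$, so does $p_i$.
- (c) If $h(A)=1$, then $A$ is sufficient. Indeed, a model $M$ of $\Gamma\wedge q_A$ has $B(M)\supseteq A$. It satisfies $F$ by the converse in (a), and so it satisfies $f$.

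Properties (b) and (c) give (G1). For (G2), take $M\models\Gamma\wedge F$. The set $B(M)$ is sufficient by (a) and (c), and $M\models\Gamma\wedge q_{B(M)}$.

For (G3), let $\Gamma\wedge r_j$ be satisfiable. By (W1) and (W4), there is a model $M$ of $K\wedge F\wedge s_j$. It satisfies $f$, and $A_j=B(M)$ is sufficient by (a) and (c).

*Sufficiency.* First suppose that $\Gamma\models f$. Then the OR of $T_1$ and $T_2$ from A.2 is grounded, where $T_2$ is again omitted if $n=0$. It has $P\equiv\Gamma$ and the same $F$ as there. Conditions (G2) and (G3) imply (P1) and (P3), so the verification in A.2 applies.

Otherwise, all sufficient sets are nonempty, and by (G2) there is at least one. Take the grounded tree
$$\mathrm{AND}\Bigl(\mathsf{Ax}(\Gamma\vee f),\ \mathrm{OR}_{A\text{ sufficient}}\ \mathrm{AND}_{i\in A}\ \mathsf{Ref}_i(\Gamma\wedge p_i)\Bigr).$$
With $A$ ranging over the sufficient sets, (G1) gives $P\equiv\Gamma\wedge\bigvee_Ap_A\equiv\Gamma$. The definition of sufficiency gives
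$$F\equiv(\Gamma\vee f)\wedge\bigvee_Aq_A\equiv f\wedge\bigvee_Aq_A.$$
So (W1) and (W3) hold, (W2) follows from (G2), and (W4) follows from (G3). ∎

### A.4 Proof of Theorem 3

We use two published results. Monotone circuits of fan-in two for perfect matching on $N$-vertex graphs have depth $\Omega(N)$ [19]. A monotone formula with $s$ leaves has an equivalent monotone formula of fan-in two and depth $O(\log s)$ [22]. Hence monotone formulas for perfect matching have $2^{\Omega(N)}$ leaves.

Let $N$ be even and $n=\binom N2$. For each possible edge $e$, include a citable case with description $x_e$ and the single assessment $x_e\to y_e$. Let $K=\top$, and let $\textsf{must-agree}$ and all sets $U(C)$ be empty. This database is consistent.

Perfect matching is in P. The Cook–Levin construction therefore gives polynomial-size formulas $\mu(x,z)$ and $\nu(y,z')$, on disjoint variables, such that

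- $\exists z\,\mu$ holds exactly when the graph $x$ has a perfect matching;
- $\exists z'\,\nu$ holds exactly when the graph $y$ has none.

Set $\mathsf{CaseDesc}=\mu$ and $f=\neg\nu$. An edge set $A$ is sufficient exactly when all its supergraphs have a perfect matching, that is, when $A$ has one. Thus (G1) holds, and the complete graph gives (G2). By Theorem 2, a grounded witness exists.

Consider the function $h$ from A.3 for any grounded witness. By (c), it accepts only graphs with a perfect matching. Every such graph is $A(M)$ for some $M\models\Gamma$, so by (b) it accepts all of them. The tree thus yields a monotone formula for perfect matching and has $2^{\Omega(N)}=2^{\Omega(\sqrt n)}$ leaves. ∎

### A.5 Proof of Theorem 4

Each class $\mathcal C$ is closed under polynomial-time reductions, conjunctions and disjunctions of polynomially many instances, and existential quantification over strings of polynomial length.

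Each logic also has *switches*: fresh sentences whose truth values can be set freely without affecting sentences that do not mention their symbols. Use variables in propositional logic, assertions $o:Y$ in $\mathcal{ALC}$, and sentences $\exists u\,Y(u)$ in $\mathrm{FO}^2$ and FO, with $Y$ fresh. All lower-bound instances below have $K=\top$ and no unwarranted leaves, and all their cases are citable.

We use the mind-change technique in the following form.

**Lemma 2.** *Suppose an input $x$ determines sentences $\theta_1,\dots,\theta_k$ of polynomial length and a function $\beta:2^{[k]}\to\{0,1\}$ with $\beta(\emptyset)=0$. Let $S^*$ index the satisfiable sentences. Assume either that*

- *$k$ is polynomial, and the sentences and the values of $\beta$ are computable in polynomial time; or*
- *the logic is $\mathrm{FO}^2$ or FO, $k$ is at most exponential, and they are computable in exponential time.*

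*Then $\beta(S^*)$ is computable in polynomial time with $\lceil\log_2(k+1)\rceil$ adaptive tests. For fixed even $k$, the inputs with $\beta(S^*)=1$ form a language in $\mathcal C(k)$.*

*Proof.* Let $x\in X_t$ mean that there is a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_t\subseteq S^*$ with $\beta(S_l)=l\bmod2$ for all $l$. The sets $X_t$ decrease, $X_0$ contains every input, and $x\notin X_{k+1}$. The largest $t$ with $x\in X_t$ has parity $\beta(S^*)$, since otherwise $S^*$ would extend the chain.

The predicate $x\in X_t$, with $t$ in binary, belongs to $\mathcal C$: guess the chain, check the values of $\beta$, and verify that the sentences indexed by $S_t$ are satisfiable. Under the first assumption, the closure properties suffice for this. Under the second, it takes nondeterministic exponential time for $\mathrm{FO}^2$. For FO, it is a computable finite disjunction of finite conjunctions of $\Pi_1^0$ statements.

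By completeness, each question $x\in X_t$ translates in polynomial time into one test. Binary search finds the largest $t$. The sets $X_1,\dots,X_k$ prove the last claim. ∎

*Upper bounds.* Apply Lemma 2 to the $2m+2$ sentences of Theorem 1. We have $\beta(\emptyset)=0$ because of (P1).

*Hardness.* Given sentences $\varphi_0,\psi_0,\dots,\varphi_m,\psi_m$, take fresh switches $a,c,g$ and set
$$\mathsf{CaseDesc}=c,\qquad f=g\wedge(c\Rightarrow\varphi_0).$$
The database has one non-binding case, with description $\top$ and the single assessment $\top\to(c\Rightarrow(\neg g\wedge\psi_0))$. For each $j\in[m]$, it has a binding case from a higher court, with description $r_j$ and the single assessment $r_j\to s_j$, where
$$r_j=a\wedge(c\Rightarrow\psi_j),\qquad s_j=\neg c\wedge(g\Rightarrow\varphi_j).$$
All prerequisites and facts hold when $a$ is true and $c,g$ are false. Hence the database is consistent. We evaluate the conditions of Theorem 1.

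- (P1) holds exactly when $\varphi_0$ is satisfiable.
- We have $c\wedge L\models\psi_0$. Conversely, a model of $\psi_0$ with $c$ true and $a,g$ false satisfies $c\wedge L\wedge\neg f$. So (P2) holds exactly when $\psi_0$ is unsatisfiable.
- For (P3), we have $\Gamma\wedge r_j\equiv a\wedge c\wedge\psi_j$ and $f\wedge s_j\equiv g\wedge\neg c\wedge\varphi_j$.

Consequently, $f$ is permitted if and only if
$$\mathrm{sat}(\varphi_0)\ \wedge\ \neg\mathrm{sat}(\psi_0)\ \wedge\ \bigwedge_{j=1}^m\bigl(\mathrm{sat}(\psi_j)\Rightarrow\mathrm{sat}(\varphi_j)\bigr).\tag{$*$}$$

Now take a chain $X_1\supseteq\dots\supseteq X_{2m+2}$ in $\mathcal C$. An input lies in its alternating difference exactly when it lies in $X_1$, does not lie in $X_{2m+2}$, and for each $j\in[m]$ lies in $X_{2j+1}$ if it lies in $X_{2j}$. Reducing each membership question to satisfiability gives $(*)$. This completes parts 1 and 2.

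*Optimality.* Beigel et al. [4] prove the following. Deciding whether an odd number of $k$ given programs halt is impossible with $k-1$ nonadaptive queries, or with $\lceil\log_2(k+1)\rceil-1$ adaptive queries, to the halting problem.

For even $k$, this parity problem lies in $\Pi_1^0(k)$: let $X_t$ say that at least $t$ of the programs do not halt. Each FO test can be replaced by one halting query. Part 3 therefore follows from part 1 with $k=2m+2$. ∎

### A.6 Proof of Theorem 5

*Upper bound.* By Theorem 2, grounded permissibility is determined by the satisfiability of
$$\Gamma\wedge\bigwedge_{i\notin A}\neg p_i,\quad \Gamma\wedge q_A,\quad \Gamma\wedge q_A\wedge\neg f,\quad K\wedge f\wedge s_j\wedge q_A,\quad \Gamma\wedge r_j,$$
for all $A$ and $j$. These are $(m+3)2^n+m$ sentences. Support is determined by the satisfiability of
$$\Gamma\wedge\neg p_i,\quad \Gamma\wedge q_A,\quad \Gamma\wedge q_A\wedge\neg f,\quad K\wedge p_A\wedge r_j,\quad K\wedge q_A\wedge s_j.$$
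These are at most $n+(2m+2)2^n$ sentences. Both counts are smaller than $(m+1)2^{n+2}$, and both answers are negative if all tests are negative. Lemma 2 gives part 1.

*Lower bound.* Call an instance *flat* if $\textsf{must-agree}$ is empty and every case has description $\top$ and consists of one assessment $\top\to q_i$, where $q_i$ is a switch or its negation. Such a database is consistent. In a flat instance, support is exactly (G2). So is grounded permissibility, since (G2) implies (G1) and (G3) is vacuous.

Let $k=2^{n+1}$. Given $k$ programs, compute sentences $\chi_1,\dots,\chi_k$ such that $\chi_l$ is satisfiable exactly when at least $l$ of the programs do not halt. The satisfiable sentences are then $\chi_1,\dots,\chi_t$, where $t$ is the number of non-halting programs.

Take fresh switches $g,y_1,\dots,y_n$. Enumerate the subsets of $[n]$ as $B_1,\dots,B_{2^n}$ in order of nondecreasing size. Let $[B]$ be the conjunction saying that $y_i$ is true exactly for $i\in B$. Form the flat instance with $q_i=y_i$, $f=g$, and
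$$\Gamma=\bigvee_{u=1}^{2^n}\Bigl([B_u]\wedge\bigl((g\wedge\chi_{2u-1})\vee(\neg g\wedge\chi_{2u})\bigr)\Bigr).$$

Suppose $t=2u-1$, and take $A=B_u$. Proper supersets of $B_u$ have larger indices, so their disjuncts are unsatisfiable. The sentence $\chi_{2u}$ is also unsatisfiable. Hence $\Gamma\wedge q_A$ is satisfiable and entails $g$.

Suppose $t$ is even. A model of $\Gamma\wedge q_A\wedge g$ satisfies some $[B_u]\wedge\chi_{2u-1}$ with $B_u\supseteq A$. Then $2u\le t$, so $\chi_{2u}$ is satisfiable, and so is $\Gamma\wedge q_A\wedge\neg g$. Hence (G2) fails.

Both problems therefore decide the parity of $t$. The result of [4] quoted in A.5 gives the bounds $k$ and $\lceil\log_2(k+1)\rceil=n+2$. ∎

### A.7 Proof of Theorem 6

**Part 1, membership.** We use a census argument as in [8, 15]. The inner steps of all database cases are valid. Whether a subcase is warranted is therefore determined by two tests.

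Binary search finds the number $d$ of satisfiable sentences among all these tests with logarithmically many queries. Given $d$, a $\mathcal C$-predicate can guess $d$ of the sentences and verify that they are satisfiable. The only successful guess determines the correct lists, and the predicate can go on to evaluate $X_t$ from Lemma 2.

Thus logarithmically many adaptive queries decide permissibility. Only polynomially many different queries can arise, and they can all be asked at once. Deducibility takes two such computations.

**Part 1, hardness.** Let a polynomial-time machine ask $k$ nonadaptive queries on input $x$. For $0\le t\le k$, consider two $\mathcal C$-predicates:

- $Q_t$: at least $t$ queries are positive.
- $R_t$: either $Q_{t+1}$ holds, or there is a set of $t$ positive queries such that the machine accepts when exactly these are answered positively.

If $d$ queries are positive, then $Q_t$ is false for $t>d$, $R_t$ is true for $t<d$, and $R_d$ is equivalent to acceptance. So the machine accepts exactly when $\bigwedge_t(Q_t\Rightarrow R_t)$ holds. This reduces to $(*)$ with $m=k+1$, $\varphi_0=\top$ and $\psi_0=\bot$.

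In the instances of A.5, $\neg f$ is always permitted. Indeed, $c\wedge\neg f$ is satisfiable, $c\wedge L\models\neg g$, and $\neg f\wedge s_j$ holds when $c,g$ are false. Hence $\neg f$ is deducible exactly when $f$ is not permitted. As $\mathrm P^{\mathcal C}_\parallel$ is closed under complement, deducibility is hard as well.

**Parts 2 and 3, membership.** Compute the lists with the oracle. For support, guess $A$ and test its conditions.

Condition (G1) fails exactly when, for some $A$, both $\Gamma\wedge\bigwedge_{i\notin A}\neg p_i$ and $\Gamma\wedge q_A\wedge\neg f$ are satisfiable. This is one query to $\mathcal C$. For (G2) and (G3), guess at most $m+1$ sets and test them. Membership for grounded deducibility follows from its definition.

**Parts 2 and 3, hardness.** For $\mathcal{ALC}$, all the classes equal ExpTime. With an empty database and $f=\top$, each problem asks whether $\Gamma$ is satisfiable, which gives hardness.

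For the other logics, we leave part of the input open in the usual reductions to satisfiability. For $b\in\{0,1\}^k$, let $[b]$ be the conjunction assigning the values $b$ to switches $y_1,\dots,y_k$.

**Lemma 3.** *Let the logic be propositional logic, $\mathrm{FO}^2$ or FO, and let $Y\in\mathcal C$. From $x$ and $1^k$, one can compute in polynomial time a sentence $\Phi$ such that, for every $b\in\{0,1\}^k$, the sentence $\Phi\wedge[b]$ is satisfiable exactly when $(x,b)\in Y$.*

*Proof.* For propositional logic, this is the Cook–Levin construction.

Otherwise, we use the standard encoding of computations by tilings [6]. For $Y\in\mathrm{NExpTime}$, there are a finite tile set with horizontal and vertical compatibility relations, a polynomial $\ell$, and a polynomial-time map $w$ from inputs to words of tiles with the following property. An input $v$ belongs to $Y$ exactly when the torus of side $2^{\ell(|v|)}$ has a tiling whose first row begins with $w(v)$. The length of $w(v)$ depends only on $|v|$. For $Y\in\Pi_1^0$, the same holds with $\mathbb N\times\mathbb N$ in place of the torus.

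Encode a polynomial-size circuit for $b\mapsto w(x,b)$ by a formula $\Delta$ over switches, with one switch per gate. Each $b$ extends to exactly one satisfying assignment of $\Delta$. In it, an output switch $z_{i,t}$ is true exactly when letter $i$ of $w(x,b)$ is the tile $t$, counting from $i=0$.

For $\mathrm{FO}^2$, use $2\ell$ unary predicates to give each element a position on the torus, and one predicate $T_t$ for each tile. Quantifier-free formulas $\mathrm{right}(u,v)$ and $\mathrm{up}(u,v)$ of size $O(\ell^2)$ express that the position of $v$ is the respective neighbor of that of $u$. Let $\Phi$ be the conjunction of $\Delta$ and the following statements:

- Every element carries exactly one tile.
- $\forall u\exists v\,\mathrm{right}(u,v)$ and $\forall u\exists v\,\mathrm{up}(u,v)$.
- All pairs satisfying $\mathrm{right}$, respectively $\mathrm{up}$, carry compatible tiles.
- If $z_{i,t}$ holds, then every element at position $(i,0)$ carries $t$.

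Every position occurs in a model of $\Phi\wedge[b]$. Choosing one element per position gives the required tiling. Conversely, such a tiling gives a model.

For FO, use a constant $o$ and two commuting unary functions $\mathrm{east}$ and $\mathrm{north}$. Require $\Delta$, exactly one tile per element, compatibility along both functions, and $z_{i,t}\Rightarrow T_t(\mathrm{east}^i(o))$. A model yields a tiling by giving position $(i,j)$ the tile of $\mathrm{east}^i(\mathrm{north}^j(o))$. Conversely, a tiling gives a model on $\mathbb N\times\mathbb N$. ∎

Every $X\in\mathrm{NP}^{\mathcal C}$ has the form
$$x\in X\iff\exists b\in\{0,1\}^k:\ (x,b)\in Y\text{ and }(x,b)\notin Z,\tag{$**$}$$
where $k$ is polynomial in $|x|$ and $Y,Z\in\mathcal C$. Here $b$ encodes a computation together with guessed oracle answers. The predicate $Y$ says that the computation accepts and all positive answers are correct. The predicate $Z$ says that some negative answer is wrong.

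Take $X_1,X_2\in\mathrm{NP}^{\mathcal C}$, padded to a common $k$. Lemma 3 gives sentences $\Phi_l,\Psi_l$ for the predicates $Y,Z$ of $X_l$. With fresh switches $e_1,e_2,g$, form the flat instance whose facts are $e_1$, $e_2$ and all $y_i$ and $\neg y_i$, and in which
$$
\begin{aligned}
\Gamma={}&(\neg e_1\wedge\neg e_2)\\
&\vee\bigl(e_1\wedge\neg e_2\wedge((g\wedge\Phi_1)\vee\Psi_1)\bigr)\\
&\vee\bigl(\neg e_1\wedge e_2\wedge((\neg g\wedge\Phi_2)\vee\Psi_2)\bigr).
\end{aligned}
$$

We claim that (G2) holds for $g$ exactly when $x\in X_1$. If $b$ certifies $x\in X_1$, choose $A$ with $q_A=e_1\wedge[b]$. Then $\Gamma\wedge q_A$ is satisfiable and entails $g$.

Conversely, let $A$ be sufficient for $g$, and let $M\models\Gamma\wedge q_A$. If $e_1$ were false in $M$, making $g$ false would preserve $\Gamma\wedge q_A$, contrary to sufficiency. So $M\models e_1\wedge\neg e_2\wedge[b]$ for some $b$, and this conjunction entails $q_A$.

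A model of $\Psi_1\wedge[b]$, with $e_1$ set to true and $e_2,g$ set to false, would again contradict sufficiency. Thus $\Psi_1\wedge[b]$ is unsatisfiable, and $M\models\Phi_1\wedge[b]$. This proves $x\in X_1$.

Symmetrically, (G2) holds for $\neg g$ exactly when $x\in X_2$. By the observation on flat instances in A.6, grounded permissibility and support of $g$ decide $X_1$, and grounded deducibility of $g$ decides $X_1\setminus X_2$.

**The table.** The propositional entries are the definitions of these classes. For $\mathrm{FO}^2$ and FO, computing the lists and applying Theorem 5 places an $\mathrm{NP}^{\mathcal C}$-complete problem in $\mathrm P^{\mathcal C}$. Hence $\mathrm{NP}^{\mathcal C}=\mathrm P^{\mathcal C}$, and this class is closed under differences. For NExpTime, this equality is due to Hemachandra [15]. ∎

### A.8 Proof of Corollary 1 and the Description Logic Case

All three problems are $\mathrm{co}\mathcal C$-hard without binding cases. To see this, take an empty database and $\Gamma=\top$. Each problem then asks whether $f$ is valid. A polynomial-time reduction to satisfiability therefore implies $\mathcal C=\mathrm{co}\mathcal C$. For FO, a computable reduction would make validity co-r.e. and hence decidable, which it is not.

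Conversely, if $\mathcal C=\mathrm{co}\mathcal C$, then $(**)$ and the closure properties give $\mathrm{NP}^{\mathcal C}=\mathcal C$. By Theorem 6, all three problems lie in $\mathcal C$ and so reduce to satisfiability. This applies to ExpTime. ∎

Finally, consider the description logic of [2, Theorem 7]. Our proofs for $\mathrm{FO}^2$ use only Boolean closure, switches, membership of satisfiability in NExpTime, and Lemma 3, which also implies NExpTime-hardness.

Assertions provide switches. The standard translation into $\mathrm{FO}^2$ [7], with individual names replaced by singleton predicates, is polynomial and gives membership.

For Lemma 3, each quantifier-free formula $\gamma(u,v)$ over unary predicates is a Boolean combination $R$ of roles $Y\times\top$ and $\top\times Y$. The sentence $\forall u\exists v\,\gamma$ becomes $\top\sqsubseteq\exists R.\top$, and $\forall u\forall v\,\gamma$ becomes $\top\sqsubseteq\forall(\neg R).\bot$. The two-variable sentence of Lemma 3 is a Boolean combination of switches and sentences of these forms, so it is expressible with polynomial size. ∎
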